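# How Many Layers Survive Concurrent Training and Pruning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer pruning with Bernoulli gates learns a keep probability for each residual block and charges a price $c$ per block. In experiments, the pruned depth depends only weakly on the number $m$ of blocks at the start. We determine the worst-case pruned depth, up to constant factors, when the training cost lies in $[0,B]$. Let $R=B/c$ and $m\ge R^2$. A global minimum keeps at most $R$ blocks, while a local minimum can keep all $m$. We prove that the projected gradient flow keeps $O(R^2)$ blocks for every $m$, apart from an additive term due to weight decay. This independence of $m$ is a property of the gate update. On the same objective, the natural gradient keeps up to order $R^2\log(em/R^2)$ blocks, and gradient descent on logits keeps up to order $R^{4/3}\big(m/\log(em/R^2)\big)^{1/3}$. All three orders are attained by residual networks. For the stochastic algorithm with a pruning tolerance and small steps, we obtain a quadratic bound that is independent of the starting depth, the architecture and the weight optimizer.

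## 1 Introduction

Deep residual networks often contain more layers than their task requires. Concurrent training and pruning removes the surplus while the weights are being learned. Its appeal is that the right depth need not be known in advance: one starts from a generous network and lets the algorithm decide. This is only useful if a more generous start does not lead to an ever larger result.

Guenter and Sideris [1] multiply each residual block by a Bernoulli random variable (RV). Their flattening hyper-prior gives every block a constant price, and they update the Bernoulli parameters directly, by projected gradient descent. Their fully connected MNIST networks with 10, 20 and 50 layers end with 2, 2 and 2.17 layers on average. At a common price, their ResNet56 and ResNet110 end with 21.6 and 24.0 layers. We ask whether such behavior can be guaranteed. *How many layers can survive as the starting depth grows, and which part of the method controls this number?*

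**Review of existing results:** The theory in [1] shows that minima are deterministic networks, that the algorithm converges, and that a pruned layer has a region of attraction. Related results are available for unit pruning [2] and for combined unit and layer pruning [3]. Insensitivity to the starting size is a central claim of [2], where it is supported by experiments. To our knowledge, no bound on the number of survivors that is independent of the starting size has been proved for these dynamics.

Other methods learn Bernoulli structure variables with the natural gradient [4], or learn the logits of relaxed gates [5]. Projected updates also appear in [6], where the size is fixed by a constraint. Silva and White [7] compare direct, sigmoid and other parametrizations experimentally, and give examples on which Bernoulli gradient methods fail. The effect of a parametrization on local minima and stationary points is studied in [8]. Our question concerns which minima a trajectory can reach.

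Our starting point is standard. The gate gradients are, up to scaling, the degree-one Fourier coefficients of the cost, so they obey Bessel's inequality, and threshold functions nearly attain equality [9]. Livnat et al. [10] use these coefficients to analyze natural selection, whose dynamics correspond to the natural gradient. The view of variance as a budget for selection also appears in population genetics [11].

**Overview of the Results:** This work makes three contributions.

1. We bound the depth reached by the projected flow of [1] by a quadratic function of $R$. A corresponding bound holds for the stochastic algorithm, with arbitrary weight updates and price schedules.
2. We bound the depth reached by the natural-gradient and logit flows. The bounds grow like $\log m$ and $(m/\log m)^{1/3}$, respectively.
3. We construct networks that attain all three orders, in both $m$ and $R$. Hence the flattening hyper-prior alone does not give independence of the starting depth. Of the three updates, only the projected one does.

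Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the stochastic algorithm. Section 5 proves the upper bounds for the flows, and Section 6 concludes. The lower bounds are proved in Appendix A.

**Notation:** The subscript $l$ indexes gated blocks, which we also call layers. We write $u_+=\max\{u,0\}$, $v(\theta)=\theta(1-\theta)$ and $v_l=v(\theta_l)$. Logarithms are natural. The letter $K$ denotes an absolute constant that may change between occurrences.

## 2 Problem Formulation

### 2.1 Gated Networks and Their Objective

Consider $m$ gated blocks

$$z^{l+1}=W_3^lz^l+\xi_l\big(W_2^l\,a(W_1^lz^l+b_1^l)+b_2^l\big),$$

followed by an ungated head. The gates $\Xi=(\xi_l)$ are independent Bernoulli RVs with parameters $\Theta=(\theta_l)\in[0,1]^m$. Let $W$ collect all weights and biases. Let $F(W,\Xi)$ be the cost of the subnetwork selected by $\Xi$, that is, its negative log-likelihood up to an additive constant. The objective of [1] is

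$$L(W,\Theta)=C(W,\Theta)+\frac\lambda2\|W\|^2+c\|\Theta\|_1,\qquad C=\mathbb E_\Xi F,\tag{1}$$

where $c=-\log\gamma>0$ comes from the flattening hyper-prior. The quantity $\|\Theta\|_1$ is the expected number of active blocks. For a deterministic network it is the number of survivors.

Let $C_j^l$ be the expected cost with $\xi_l$ fixed at $j$. The *benefit* of layer $l$ is

$$\Delta_l=C_0^l-C_1^l=-\partial C/\partial\theta_l.$$

Our upper bounds do not use the form of the blocks, so they also apply to gated units or filters.

### 2.2 Gate Dynamics and Assumptions

We study the flows

$$\dot\theta_l=v_l^{\,p}\,(\Delta_l-c),\qquad p\in\{0,1,2\}.\tag{2}$$

For $p=0$ the flow is projected onto $[0,1]$; this is the ordinary differential equation (ODE) of [1]. For $p=1$ it is the natural-gradient flow. For $p=2$ it is gradient flow on the logits $\log\frac{\theta_l}{1-\theta_l}$.

An absolutely continuous function has zero derivative almost everywhere on each level set. With the convention $0^0=0$, equation (2) therefore holds almost everywhere for the projected flow as well. All differential inequalities below are meant in this sense.

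We make the following assumptions.

- **A1)** $0\le F(W(t),\Xi)\le B$ for all $t$ and $\Xi$.
- **A2)** $0<\theta_l(0)\le 3/4$ for all $l$.
- **A3)** $F$ is continuously differentiable in $W$. The path $W(t)$ is locally absolutely continuous, with $\nabla_WL^T\dot W\le0$ and $\frac\lambda2\|W(t)\|^2\le\Omega$.

A1 holds with $B$ independent of $m$ if, for example, the output layer has bounded weights and receives bounded or normalized features. The value $3/4$ is the initialization used for CIFAR and ImageNet in [1]. The descent condition in A3 covers gradient flow on the weights at any learning rate, as well as frozen weights.

Put

$$R=B/c,\qquad \omega=\Omega/c,\qquad r=m/R^2.$$

Except in Section 4, we divide $L$ by $c$ and rescale time, so that $c=1$ and $B=R$.

## 3 Main Results

### 3.1 Depth of the Minima of $L$

Fix weights for which $0\le F\le R$. If $\Theta$ minimizes $L(W,\cdot)$, comparison with $\Theta=0$ gives $\|\Theta\|_1\le R$.

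Local minima obey no such bound. If $F=R(1-\prod_l\xi_l)$ with $R>1$, then every layer has benefit $R$ at $\Theta=(1,\dots,1)$. This point is a strict local minimum in $\Theta$ for every $m$. A bound on the pruned depth must therefore come from the trajectory, and the following inequality is what restricts it.

**Lemma 3.1.** *Under A1, $\sum_l v_l\Delta_l^2\le R^2/4$ at all times.*

*Proof.* For $v_l>0$, the RVs $\chi_l=(\xi_l-\theta_l)/\sqrt{v_l}$ are centered and orthonormal, and $\mathbb E[F\chi_l]=-\sqrt{v_l}\,\Delta_l$. Bessel's inequality bounds the sum by $\operatorname{Var}F\le R^2/4$. ∎

### 3.2 Depth Reached by the Dynamics

For $r\ge1$ define

$$D_0=R^2,\qquad D_1=R^2\log(er),\qquad D_2=R^2\left(\frac{r}{\log(er)}\right)^{1/3}.$$

**Theorem 3.2.** *Assume A1–A3, $R\ge1$ and $m\ge R^2$. Then every solution of (2) satisfies*

$$\limsup_{t\to\infty}\|\Theta(t)\|_1\le KD_p+\omega .$$

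*For the projected flow, $\|\Theta(t)\|_1\le 50R^2+R+\omega$ for all $t\ge15$.*

**Theorem 3.3.** *There are absolute constants $\kappa,R_0>0$ with the following property. Let $p\in\{0,1,2\}$, $R\ge R_0$, $m\ge R^2$ and $\theta_0\in[1/4,3/4]$. Then there are a regression problem, a residual network with $m$ gated blocks, and weights $W^\star$ with $0\le F(W^\star,\cdot)\le R$, such that:*

*(i) For $W=W^\star$ and every $\Theta(0)$ in a neighborhood of $(\theta_0,\dots,\theta_0)$, the flow (2) converges to a vertex with at least $\kappa D_p$ active blocks. This vertex is a strict local minimum of $L(W^\star,\cdot)$.*

*(ii) If the weights follow gradient flow from $W^\star$, the gate trajectory is the same as in (i). This holds for all time if $\lambda=0$, and on any prescribed finite interval if $\lambda>0$ is small enough.*

Thus, without weight decay, the worst-case depth has order exactly $D_p$. The projected flow forgets the starting depth after a fixed time. It can nevertheless stop at order $R^2$ layers, although no global minimum has more than $R$.

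We remark that $\omega$ may itself grow with $m$, depending on the initialization. The next section shows that this term is not needed when pruning is irreversible, as it is in Algorithm 1 of [1].

## 4 Learning Algorithm

In this section we use the original units. With deterministic step sizes $\eta(j)>0$ and prices $c(j)\ge0$, the gate update of [1] is

$$\theta_l(j+1)=\Pi_{[0,1]}\Big[\theta_l(j)+\eta(j)\big(\widehat\Delta_l(j)-c(j)\big)\Big].$$

Here $\widehat\Delta_l(j)$ is the sampling estimator of [1]: the mini-batch cost with layer $l$ off, minus that with it on. Its expectation given the past is $\Delta_l(j)$. A layer is removed permanently once its parameter is below a tolerance $\tau$.

**Theorem 4.1.** *Assume that all mini-batch costs lie in $[0,B]$, that $0<\tau\le1/8$, and that $\tau\le\theta_l(0)\le3/4$. Let the weights be updated by any rule that depends only on the past. If $\sum_{j<n}\eta(j)c(j)\ge7/8$, then the expected number of layers left after $n$ iterations is at most*

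$$\frac{64B^2}{\tau(1-\tau)}\Big(\sum_{j<n}\eta(j)\Big)^2+m\exp\Big(-\frac1{512B^2\sum_{j<n}\eta(j)^2}\Big).$$

*In particular, let $c\le B$ and $\eta\le c/(512B^2\log m)$ be constant, with $m\ge2$. After $\lceil 7/(8\eta c)\rceil$ iterations, the expected number of layers is at most $1+64R^2/(\tau(1-\tau))$.*

*Proof.* Consider the martingale with increments $\eta(j)(\widehat\Delta_l(j)-\Delta_l(j))$, stopped when layer $l$ is removed. Call the layer *exceptional* if this martingale reaches $1/16$ by time $n$. Since $\widehat\Delta_l\in[-B,B]$, the maximal Azuma–Hoeffding inequality bounds the probability of this event by the exponential in the statement.

Now take a remaining layer that is not exceptional. Let $s$ be the first time at which $\theta_l\ge7/8$, or $n$ if that is earlier. The projection at zero has never acted on this layer, and the projection at one only lowers $\theta_l$. Hence, for either value of $s$,

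$$\sum_{j<s}\eta(j)\widehat\Delta_l(j)\ge\theta_l(s)-\theta_l(0)+\sum_{j<s}\eta(j)c(j)\ge\frac18 .$$

It follows that $\sum_{j<s}\eta(j)\Delta_l(j)\ge1/16$. Also $v_l(j)\ge\tau(1-\tau)$ for $j<s$. With $t_n=\sum_{j<n}\eta(j)$, the Cauchy–Schwarz inequality gives

$$\sum_{j<n}\eta(j)v_l(j)\Delta_l(j)^2\ge\frac{\tau(1-\tau)}{256\,t_n}.$$

By Lemma 3.1, the left sides sum over $l$ to at most $t_nB^2/4$. This proves the first claim. For the second, use $\eta\le1/(8c)$, which gives $t_n\le1/c$ and $\sum_{j<n}\eta^2\le\eta/c$. ∎

## 5 Convergence Results

This section proves Theorem 3.2.

### 5.1 Analysis of Individual Layers

For a horizon $T$, define $A_l=\int_0^Tv_l\Delta_l^2\,dt$. By Lemma 3.1,

$$\sum_lA_l\le R^2T/4.\tag{3}$$

We show that a layer must use part of this budget to stay above the slowly falling barrier

$$\dot b=-v(b)^p/10,\qquad b(0)=3/4.$$

For $p=0$ we have $b=(3/4-t/10)_+$. For $p=1$ the logit of $b$ is $\log3-t/10$, so $b\le3e^{-t/10}$. For $p=2$ we have $\frac d{dt}(1/b)=(1-b)^2/10\ge1/160$, so $b\le160/t$.

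Call a layer *high* if its parameter reaches $7/8$ during $[0,T]$, and *low* otherwise. We omit the index $l$ in the next lemma.

**Lemma 5.1.** *Let $\bar s=\frac2T\int_{T/2}^T(\theta-b)_+\,dt$.*

*(a) A high layer has $A\ge29/384$.*

*(b) A low layer has $\int_0^T\theta\,\mathbf 1\{\theta>b\}\,dt\le16A$.*

*(c) If $T\ge3$, then $\bar s\le\frac{384}{29}A$.*

*(d) If $p=2$ and $T\ge64$, then $\bar s\le KA/\log T$.*

*Proof.* Let $\Psi$ be a primitive of $v^{1-p}$. Then $\frac d{dt}\Psi(b)=-v(b)/10$, and

$$\frac d{dt}\Psi(\theta)=v(\Delta-1)\le\min\Big\{\frac{v\Delta^2}4,\ \frac{v\Delta^2}2-\frac v2\Big\}.\tag{4}$$

(a) The first bound in (4) gives $A\ge4\int_{3/4}^{7/8}v^{1-p}\,d\theta\ge4\int_{3/4}^{7/8}v\,d\theta=29/384$.

(b) If $b<\theta\le7/8$, concavity gives $v(\theta)\ge\min\{v(b),7/64\}\ge\frac7{16}v(b)$. Thus $v(b)/10\le v(\theta)/4$, and (4) yields

$$\frac d{dt}\big(\Psi(\theta)-\Psi(b)\big)_+\le\mathbf 1\{\theta>b\}\Big(\frac{v\Delta^2}2-\frac v4\Big).$$

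The function being differentiated is nonnegative, and it starts at zero by A2. Hence $\int_0^Tv\,\mathbf 1\{\theta>b\}\,dt\le2A$. The claim follows from $\theta\le8v$.

(c) For a high layer, use $\bar s\le1$ and (a). For a low layer, (b) gives $\bar s\le32A/T$.

(d) Low layers are covered by the last estimate. Here we may take $\Psi(\theta)=\log\frac\theta{1-\theta}$. If the layer reaches $1-T^{-1/2}$, then (4) gives

$$A\ge4\log\frac{\sqrt T-1}3\ge\frac12\log T,$$

and the claim follows from $\bar s\le1$.

It remains to treat a high layer that stays below $1-T^{-1/2}$, so that $\theta\le\sqrt T\,v$. Let $t'$ be the last time in $[0,T]$ with $\theta\ge1/T$. The second bound in (4) gives $\int_0^{t'}v\,dt\le A+2\log(3T)$. Using (a), we get

$$\int_0^T\theta\,dt\le1+\sqrt T\big(A+2\log(3T)\big)\le KA\sqrt T\log T.$$

Therefore $\bar s\le KA(\log T)/\sqrt T\le KA/\log T$. ∎

### 5.2 Proof of Theorem 3.2

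Let $S(t)=\sum_l(\theta_l-b)_+$, so that $\|\Theta\|_1\le S+mb$. By (3) and Lemma 5.1(c), for $T\ge3$ there is a time $t_0\in[T/2,T]$ with $S(t_0)\le\frac{96}{29}R^2T$.

Put $U=C+\frac\lambda2\|W\|^2$. By A1 and A3,

$$0\le U\le R+\omega,\qquad \dot U\le-\sum_l\Delta_l\dot\theta_l.\tag{5}$$

In particular $\dot L\le-\sum_lv_l^p(\Delta_l-1)^2\le0$. Thus, for $t\ge t_0$,

$$\|\Theta(t)\|_1\le\tfrac{96}{29}R^2T+m\,b(T/2)+R+\omega.\tag{6}$$

**Case 1, $p=0$:** Take $T=15$ in (6). Then $b(T/2)=0$ and $\frac{96}{29}T<50$.

**Case 2, $p=1$:** Take $T=20\log(er)$ in (6). Then $m\,b(T/2)\le3R^2/e$.

**Case 3, $p=2$:** Here (6) is not sharp. It allows all the probability mass below the barrier to be transferred to surviving layers. We use Lemma 3.1 a second time to limit this transfer.

Let $\nu(t)$ be the number of layers with $\theta_l>b$. By (5),

$$\frac d{dt}(U+S)\le\sum_{\theta_l>b}\big[(1-\Delta_l)\dot\theta_l-\dot b\big]+\sum_{\theta_l\le b}v_l^2(\Delta_l-\Delta_l^2).$$

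We have $(1-\Delta_l)\dot\theta_l\le0$ and $-\dot b\le b^2$. In the second sum, drop $-\Delta_l^2$ and apply Cauchy–Schwarz with Lemma 3.1. This gives

$$\frac d{dt}(U+S)\le b^2\nu+\frac R2\sqrt{mb^3}.\tag{7}$$

We integrate (7) over $[t,2t]$, using $b(t)\le160/t$. The second term contributes at most $KR\sqrt{m/t}$.

For the first term, apply (3) and Lemma 5.1 with horizon $2t$. There are at most $KR^2t$ high layers, and they contribute at most $KR^2t\cdot t\,b(t)^2\le KR^2$. The low layers contribute at most $16\,b(t)\sum_lA_l\le KR^2$. Since $\nu\le m$, the same integral is also at most $Km/t$. Hence

$$\int_t^{2t}b^2\nu\le K\min\{R^2,m/t\}\le KR\sqrt{m/t}.$$

For $T\ge64$, Lemma 5.1(d) provides $t_0\in[T/2,T]$ with $S(t_0)\le KR^2T/\log T$. Sum the preceding estimates over the intervals $[2^jt_0,2^{j+1}t_0]$, $j\ge0$. Since $b(t)\to0$, we obtain

$$\limsup_{t\to\infty}\|\Theta(t)\|_1\le KR^2\Big(\frac T{\log T}+\sqrt{\frac rT}\Big)+R+\omega.$$

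The choice $T=64\,r^{1/3}\log^{2/3}(er)$ bounds the first term by $KD_2$.

In all three cases $R\le D_p$, which completes the proof. ∎

## 6 Conclusions

We have determined the worst-case number of layers that survive pruning with Bernoulli gates and a constant price. For a bounded cost and no weight decay, it has order $R^2$ under projected gradient flow, whatever the starting depth. With the natural gradient it grows like $\log m$, and with logits like $(m/\log m)^{1/3}$. The projection used in [1] to keep the parameters feasible thus also provides a guarantee that the other two updates lack.

The results have limits. They are worst-case statements, and the bounds are not numerically informative at the depths tested in [1]. They concern exact or unbiased gate gradients, and do not cover the Taylor estimator or Adam updates of the gates. With trained weights and $\lambda>0$, the lower bounds are proved only on finite intervals. Finally, the separation between the three updates concerns flows without a pruning tolerance. For $p=1,2$, the survivors in our examples recover from very small keep probabilities, and for large $m$ a fixed tolerance would remove them.

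## Appendix A: Proof of Theorem 3.3

We first construct a cost $f:\{0,1\}^m\to[0,R]$ and then realize it by a network. Most layers fall toward zero, and the number of them that are active serves as a clock. The cost reads this clock in order to keep a group of $k$ other layers useful until they have risen to one.

Throughout, $\varepsilon>0$ is a small absolute constant, and $R_0\ge\max\{400,2/\varepsilon\}$ is chosen after it. The constants $K$ do not depend on $\varepsilon$.

### A.1 The Cost Function

Let $k\le m/2$ and $m'=m-k$. Call layers $1,\dots,k$ *rising layers* and the other $m'$ *clock layers*. Set

$$Q=\sum_{l>k}\xi_l,\qquad X=\sum_{l\le k}\alpha_l\xi_l+h(Q),\qquad f=G(X),\qquad G(u)=\min\{R,(R-u)_+\}.$$

Here $\alpha_l\in[6,100]$, and $h$ belongs to the compact convex set

$$\mathcal K=\big\{h:\{0,\dots,m'\}\to\mathbb R\ :\ |h|\le2R+100k,\ \ |h(j+1)-h(j)|\le\ell\big\},$$

with $\ell\le1/2$ specified below.

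The function $G$ is nonincreasing and 1-Lipschitz, so every clock layer has $|\Delta_l|\le1/2$. For a rising layer, put $X_l=X-\alpha_l\xi_l$. Then $\Delta_l=\mathbb E[G(X_l)-G(X_l+\alpha_l)]$. The integrand lies in $[0,\alpha_l]$. It equals $\alpha_l$ if $|X-R/2|\le R/4$, and it vanishes if $h(Q)\ge R$. Hence

$$\alpha_l\,\mathbb P\big(|X-R/2|\le R/4\big)\le\Delta_l\le\alpha_l\,\mathbb P\big(h(Q)<R\big).\tag{8}$$

We will choose the parameters by applying Brouwer's theorem to an auxiliary flow, in which the benefits of the rising layers are clipped. We then show that the clipping is inactive at the fixed point.

All gates start at $\theta_0$. The auxiliary flows have right sides that are Lipschitz in $\Theta$ and piecewise constant in $t$. By Grönwall's inequality, their solutions are unique and depend continuously on the parameters over finite intervals. This includes $p=0$, because the normal cone of the cube is monotone. By symmetry, the clock layers share one parameter $q(t)$, so $Q$ is binomial with mean $m'q(t)$. We write $\mu(t)=\sum_{l\le k}\alpha_l\theta_l(t)$.

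### A.2 The Projected Flow

Take $\alpha_l=12$, $k=\lfloor\varepsilon R^2\rfloor$ and $\ell=528k/m\le528\varepsilon$. In the auxiliary flow, replace each rising benefit by $\max\{\Delta_l,6\}$.

The rising parameters increase at speeds in $[5,11]$. They reach one by time $3/20$ and stay there. The clock decreases at speed between $1/2$ and $3/2$ until it reaches zero, so $q(3/20)\ge1/40$.

Define $\tilde h$ by

$$\tilde h(m'q(t))=R/2-\mu(t)\tag{9}$$

for $0\le t\le3/20$, and extend it continuously to $[0,m']$ by constants. Then (9) holds for all $t$. For $t\le3/20$ we have $|\dot\mu|\le132k$ and $m'|\dot q|\ge m/4$, so $\tilde h$ is $\ell$-Lipschitz.

Restricting $\tilde h$ to the integers therefore defines a continuous map $h\mapsto\tilde h$ from $\mathcal K$ to itself. Let $h$ be a fixed point. By (9),

$$\mathbb E(X-R/2)^2\le2\operatorname{Var}\Big(\sum_{l\le k}\alpha_l\xi_l\Big)+2\ell^2\operatorname{Var}Q\le72k+\ell^2m\le K\varepsilon R^2 .$$

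For small $\varepsilon$, Chebyshev's inequality and (8) give $\Delta_l\ge6$ for every rising layer at all times. The auxiliary trajectory thus solves (2). It converges to the vertex $\Theta^\star$ at which exactly the rising layers are active, and $X=R/2$ there. Also $k\ge\varepsilon D_0/2$.

### A.3 The Natural-Gradient and Logit Flows

Let $p\in\{1,2\}$. In the coordinate $y=\int_{1/2}^\theta v(u)^{-p}\,du$, the flow is $\dot y_l=\Delta_l-1$. Explicitly,

$$y=\log\frac\theta{1-\theta}\quad(p=1),\qquad y=\frac{2\theta-1}{v(\theta)}+2\log\frac\theta{1-\theta}\quad(p=2).$$

In both cases $|y_l(0)|<5$.

Let $w(y)=v(\theta(y))$. This function is even and decreasing in $|y|$. Since $d\theta/dy=w^p$, we have $\int_{\mathbb R}w^p=1$. Moreover,

$$\tfrac14e^{-|y|}\le w\le e^{-|y|}\quad(p=1),\qquad\frac1{4+|y|}\le w\le\frac4{1+|y|}\quad(p=2).\tag{10}$$

For $p=2$, these bounds follow from $|d(1/w)/dy|\le1$ and $|y|\le3/w$.

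**Step 1: Parameters.** Set

$$\Lambda=1,\quad T=1+\frac{\log r}{556}\quad(p=1),\qquad\qquad\Lambda=\log(er),\quad T=(r\Lambda^2)^{1/3}\quad(p=2),$$

and

$$k=\Big\lfloor\frac{\varepsilon R^2T}\Lambda\Big\rfloor,\qquad\delta=\frac Tk,\qquad\ell=\frac{4\cdot10^4\,k}{mT\,w(278T)^p}.$$

Since $1\le\Lambda\le T\le r$, we have $R\le k\le\varepsilon m$ and $k\ge\varepsilon D_p/K$. By (10), $\ell\le K\varepsilon r^{-1/2}$ for $p=1$, and $\ell\le K\varepsilon T^2/(r\Lambda)=K\varepsilon(\Lambda/r)^{1/3}$ for $p=2$. In both cases, for small $\varepsilon$,

$$\ell\le1/2,\qquad\ell^2m\,w(15T)\le K\varepsilon^2R^2.\tag{11}$$

**Step 2: The fixed point.** In the auxiliary flow, replace each rising benefit by $\min\{\Delta_l,1/2\}$ for $t<40T$ and by $\max\{\Delta_l,\alpha_l/2\}$ for $t\ge41T$. In between, leave it unchanged.

After time $41T$, every rising layer has $2\le\dot y_l\le99$. Every clock layer has $-3/2\le\dot y_l\le-1/2$ at all times. Hence $q$ decreases strictly to zero, and $\Theta$ converges to the vertex $\Theta^\star$ at which exactly the rising layers are active.

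Let $\bar\mu(t)=\delta^{-1}\int_t^{t+\delta}\mu$. Define

$$H(t)=2R\quad(t\le40T),\qquad H(t)=R/2-\bar\mu(t)\quad(t\ge41T),$$

with linear interpolation in between. Define a continuous function $\tilde h$ on $[0,m']$ by

$$\tilde h(m'q(t))=H(t),\qquad\tilde h(0)=R/2-\sum_l\alpha_l,\qquad\tilde h=2R\ \text{ on }[m'\theta_0,m'].$$

Its values at the integers depend continuously on $(\alpha,h)$, because $q$ crosses each level in $(0,\theta_0]$ at a finite time and with nonzero speed.

Assign to rising layer $l$ the target time $s_l=42T+l\delta\in(42T,43T]$. Consider the map on $[6,100]^k\times\mathcal K$ that sends

- $\alpha_l$ to the projection of $\alpha_l-y_l(s_l)$ onto $[6,100]$, and
- $h$ to the Euclidean projection onto $\mathcal K$ of the restriction of $\tilde h$ to the integers.

This map is continuous, so it has a fixed point. We use this fixed point from now on.

If $\alpha_l=6$, then $y_l(s_l)<5-20T+15T\le0$. If $\alpha_l=100$, then $y_l(s_l)>-5-41T+49T>0$. In either case the map would move $\alpha_l$. Thus $\alpha_l$ is interior and $y_l(s_l)=0$. Since $\dot y_l\ge2$ after time $41T$,

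$$v_l(t)\le w\big(2(t-s_l)\big)\qquad(l\le k,\ t\ge41T).\tag{12}$$

**Step 3: The function $\tilde h$ is $\ell$-Lipschitz.** The intervals $[t-s_l,\,t-s_l+\delta]$ tile $[t-43T,\,t-42T]$. For $t\ge41T$, inequality (12) therefore gives

$$0\le\mu(t+\delta)-\mu(t)\le10^4I(t),\qquad I(t)=\int_{t-43T}^{t-42T}w(2u)^p\,du\le1.$$

As $\mu$ is increasing on this range,

$$0\le\bar\mu(t)-\mu(t)\le10^4,\qquad|\dot H(t)|\le10^4\,kI(t)/T\qquad(t\ge41T).\tag{13}$$

On $[40T,41T]$ we have $|\dot H|\le(3R/2+100k)/T\le102k/T$. At all times, the clock satisfies

$$m'|\dot q|\ge\frac m4\,w(5+3t/2)^p.$$

For $t\le182T$ we have $5+3t/2\le278T$, and so $|\dot H|/(m'|\dot q|)\le\ell$.

For $t\ge182T$ we have $2(t-43T)\ge5+3t/2$, and so $I(t)\le T\,w(5+3t/2)^p$. The same ratio is then at most $4\cdot10^4k/m$. This is at most $\ell$, because $T\,w(278T)^p\le\int_0^Tw^p\le1$.

Hence $\tilde h$ is $\ell$-Lipschitz. Its restriction to the integers lies in $\mathcal K$, and therefore equals $h$.

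**Step 4: The clipping is inactive.** For $t\ge40T$, the clock has $y\le-15T$. Thus $\operatorname{Var}Q\le m\,w(15T)$, and (11) gives

$$\mathbb E\big(h(Q)-H(t)\big)^2\le\ell^2\operatorname{Var}Q\le K\varepsilon^2R^2.\tag{14}$$

First let $t\le40T$. The event $h(Q)<R$ requires $Q<m'q(40T)-R/\ell$. Since $q$ decreases, the probability of the latter event is largest at $t=40T$. There it is at most $K\varepsilon^2$, by (14) and Chebyshev's inequality. For small $\varepsilon$, (8) gives $\Delta_l\le1/2$.

Now let $t\ge41T$. The times $s_l$ have spacing $\delta$, so (10) and (12) give

$$\sum_{l\le k}v_l\le2\sum_{j=0}^{k-1}w(2j\delta)\le\frac12+\frac2\delta\int_0^Tw(2u)\,du\le K\Big(1+\frac{k\Lambda}T\Big)\le K(1+\varepsilon R^2).$$

Write

$$X-R/2=\sum_{l\le k}\alpha_l(\xi_l-\theta_l)+\big(h(Q)-H\big)+(\mu-\bar\mu).$$

With (13) and (14), we obtain $\mathbb E(X-R/2)^2\le K(1+\varepsilon R^2)$. Choose $\varepsilon$ small and then $R_0$ large. Then $\mathbb P(|X-R/2|>R/4)\le1/2$, and (8) gives $\Delta_l\ge\alpha_l/2$.

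The auxiliary trajectory therefore solves (2). At its limit $\Theta^\star$, we again have $X=\sum_l\alpha_l+h(0)=R/2$.

### A.4 Stability and Realization by a Network

In all three cases, the rising layers have $\Delta_l=\alpha_l\ge6$ at $\Theta^\star$, and the clock layers have $\Delta_l\le1/2$. Choose a small closed box in $[0,1]^m$ with corner $\Theta^\star$ on which these benefits are above $2$ and below $3/4$, respectively. Then $\Theta^\star$ is a strict local minimum, and every trajectory in the box converges monotonically to it.

These inequalities persist under small uniform perturbations of $f$. The constructed trajectory enters the relative interior of the box in finite time. By continuous dependence, the conclusion of (i) holds for all sufficiently close costs and initial points. It therefore suffices to realize $f$ approximately.

Let the activation $a$ be smooth and odd, with $a(u)=\operatorname{sign}u$ for $|u|\ge1$. Use the single input $z^1=0\in\mathbb R^2$, identity skip connections, and $W_1^l=W_2^l=0$, $b_1^l=0$. Give rising block $l$ the bias $b_2^l=(\alpha_l,0)^T$ and each clock block the bias $(0,1)^T$. The final feature vector is then $\big(\sum_{l\le k}\alpha_l\xi_l,\ Q\big)^T$.

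Each of its coordinates $z_i$ takes finitely many values. In the hidden layer of the head, place a unit $a(M(z_i-u))$ with threshold $u$ between each two consecutive values. Take $M$ so large that every pre-activation has modulus greater than one. Any function of one coordinate is an affine combination of these units, and hence so is $X$.

The head has $J$ outputs $\hat y_j=a(M'(X-u_j))$. Here $u_j\in((j-1)R/J,\,jR/J)$ is not a value of $X$, and $M'$ is large enough for strict saturation. With all targets equal to one and Gaussian precision $R/(2J)$, the cost is

$$F(W^\star,\Xi)=\frac R{4J}\sum_{j=1}^J(\hat y_j-1)^2=\frac RJ\,\#\{j:X<u_j\}.$$

It lies in $[0,R]$ and differs from $f$ by at most $R/J$. Taking $J$ large proves (i).

Finally, every output is strictly saturated for every mask. Thus $F(W,\Xi)=F(W^\star,\Xi)$ for all $\Xi$ and all $W$ in a neighborhood of $W^\star$. In this neighborhood, gradient flow gives $W(t)=e^{-\lambda t}W^\star$ and leaves the gate equations unchanged. The weights stay there forever if $\lambda=0$, and for a time at least proportional to $1/\lambda$ otherwise. This proves (ii). ∎
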